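# Long Error Correction Output Codes beyond the Neural Tangent Kernel: The Critical Lengths Are n^{2/3}, n^{4/5}, n^{6/7}, …

Claude

*Autonomous unpublished manuscript*

## Abstract

In the neural tangent kernel (NTK) limit, an error correction output code (ECOC) of fixed length only changes the metric used to decode the one-hot network. We determine how far this description extends when the code length $m$ grows with the width $n$. We consider a bias-free network with one hidden layer and an analytic activation. It is trained by gradient flow on the square loss over a fixed data set, and evaluated under Gaussian weight-errors.

For every code with $m\le n^{1-\delta}$, we prove that the class scores equal a Gaussian vector plus $\sqrt m$ times a polynomial in $m/n$, up to a vanishing error. Hence the NTK gives the correct law of the scores for $m=o(n^{2/3})$. For a fixed correlation matrix and nondegenerate noise, the limiting law of the decision can change only when $\log m/\log n$ crosses one of $2/3,4/5,6/7,\dots$, and only at inputs where the kernel scores tie.

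Every one of these exponents occurs. For tanh, softplus, GELU and other activations, we give a task for each exponent on which all shorter codes are at chance, while longer Hadamard codes have accuracy tending to one. We also show that a long code is not equivalent to a rescaled label, because its unused outputs can reverse the sign of the first correction.

## 1 Introduction

An ECOC trains a classifier to output a binary codeword for each class [1]. Yu, Jing, Lyu, Wen and Yan [2] analyzed such networks through the NTK. Their Proposition 1 says that, at infinite width, an ECOC is the one-hot code with a Mahalanobis decoder. Their robustness analysis singles out the normalized distance between codewords. Neither the decoder nor this distance changes when a code is repeated, and both enter their code constructions.

The proposition fixes the code length and lets the width grow. The best codes in their experiments, however, have thousands of bits, and the authors suggest that the infinite-width description breaks down there. This raises three questions. *1) Up to what length does the kernel describe the network? 2) What replaces it for longer codes? 3) Can length alone, at a fixed correlation matrix, change what is learned?*

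Two effects compete. Relative to the size of a codeword, the noise from initialization and weight-errors is of order $m^{-1/2}$. The $j$-th correction to the kernel turns out to be of order $(m/n)^j$. It emerges from the noise at $m=n^{2j/(2j+1)}$.

**Contributions:** All results concern one hidden layer, an analytic activation, fixed data and $m\le n^{1-\delta}$.

- We expand the scores of the fully trained network to all orders, for every code (Theorem 1). No code of length $o(n^{2/3})$ departs from the kernel description.
- We show that the limiting decision law is a step function of $\log m/\log n$, with steps only at the numbers $2j/(2j+1)$ (Corollary 1).
- We compute the first correction in an example where label rescaling predicts the wrong sign (Proposition 1).
- Under a sign condition on the activation, we realize every step and find the exact limiting accuracy across it (Theorem 2).

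## 2 Related Works

**Error Correction Output Codes** Verma and Swami [3] used Hadamard codes to make networks robust. The closest work is [2]. Theorem 1 extends its Proposition 1 to growing codes in the one-hidden-layer case, and Theorem 2 shows where the extension must stop.

**Neural Tangent Kernel** The limit theorems of [4, 5] keep the output dimension fixed. With $m$ outputs the weights move a distance of order $\sqrt m$. The usual Taylor remainder is then of order $m/\sqrt n$, which is small only for $m\ll\sqrt n$. Celli [6] tracks the output dimension in Gaussian approximations, but at initialization.

Chizat, Oyallon and Bach [7] showed that the scale of the model relative to the labels controls laziness, and that is part of the mechanism here. Corrections to the kernel were developed in [8, 9, 10], and our use of Wick's formula is in the spirit of [9]. We know of no rigorous expansion at the end of training that lets the output dimension grow. We borrow the leave-one-out technique from nonconvex estimation [11].

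**Tasks on which kernels tie** Section 5 uses a version of the transitive equivalence task of Lippl and Stachenfeld [12]. They proved that compositionally structured kernel models cannot solve it, and observed that feature-learning networks can. We use it to show that the critical lengths are attained.

## 3 Preliminaries

### 3.1 Error Correction Output Codes

A code for $C$ classes is a matrix $Z=(z_1,\dots,z_C)\in\{\pm1\}^{m\times C}$. Its correlation matrix is $\Gamma=Z^TZ/m$. The training set is $(x_a,c_a)_{a\le N}$ with $x_a\in\mathbb R^d$, and $Y\in\{0,1\}^{C\times N}$ holds its one-hot labels.

### 3.2 Network and Weight-errors

The network is
$$f(x;\theta)=n^{-1/2}\sum_{i=1}^nV_i\,\phi(w_i\cdot x),\qquad V_i\in\mathbb R^m,\ w_i\in\mathbb R^d,$$
with independent standard Gaussian initial weights. Both layers follow gradient flow on $\frac12\sum_a\|f(x_a)-z_{c_a}\|^2$ until $t=\infty$.

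The trained weights are then replaced by $V_i+\sigma U_i$ and $w_i+\sigma g_i$, where $U_i,g_i$ are independent standard Gaussians and $\sigma\ge0$. We write $\tilde f$ for the perturbed network. Nearest-codeword decoding at a test input $x$ selects the largest entry of the score vector
$$\mathbf s(x)=Z^T\tilde f(x)/\sqrt m .$$

### 3.3 Neural Tangent Kernel

For standard Gaussians $w,g$, put $\tilde w=w+\sigma g$ and
$$K_{ab}=\mathbb E\big[\phi(w\cdot x_a)\phi(w\cdot x_b)+(x_a\cdot x_b)\,\phi'(w\cdot x_a)\phi'(w\cdot x_b)\big],$$
$$k_b=\mathbb E\big[\phi(\tilde w\cdot x)\phi(w\cdot x_b)+(x\cdot x_b)\,\phi'(\tilde w\cdot x)\phi'(w\cdot x_b)\big].$$
With $\alpha=K^{-1}k$, the one-hot kernel prediction is $Y\alpha$. The noise level $\varsigma$ is defined by
$$\varsigma^2=\mathbb E\Big(\phi(\tilde w\cdot x)-\sum_a\alpha_a\phi(w\cdot x_a)\Big)^2+\sigma^2\,\mathbb E\,\phi(\tilde w\cdot x)^2 .$$

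## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 1.** *The activation $\phi$ is real on $\mathbb R$. It extends holomorphically to a strip around $\mathbb R$, on which $\phi'$ is bounded.*

**Assumption 2.** *The training set, $x$ and $\sigma$ are fixed as $n\to\infty$. All inputs have norm at most $1$, and $K$ is positive definite.*

**Assumption 3.** *The code may depend on $n$, and $m\le n^{1-\delta}$ for some fixed $\delta>0$.*

Assumption 1 covers tanh, sigmoid, erf, softplus and GELU. It excludes ReLU.

### 4.2 The Scores of a Long Code

**Theorem 1** (Expansion). *Let Assumptions 1–3 hold. There are polynomial maps $A_j:\mathbb R^{C\times C}\to\mathbb R^C$, depending only on $\phi$, $\sigma$, the training set and $x$, with $A_0=Y\alpha$ and the following property. Training converges to zero loss with probability tending to one, and for every fixed $J\ge1/\delta$,*
$$\mathbf s(x)=\zeta+\sqrt m\sum_{j=0}^{J}\Big(\frac mn\Big)^j\,\Gamma A_j(\Gamma)+o_P(1),\qquad \zeta\sim\mathcal N(0,\varsigma^2\Gamma).\tag{1}$$

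**Remark 1.** Maximizing the entries of $\Gamma Y\alpha$ is the Mahalanobis rule of [2]. If $m=o(n^{2/3})$, all terms with $j\ge1$ in (1) vanish in the limit. The scores are then those of that rule, plus Gaussian noise.

**Corollary 1** (Critical lengths). *Let Assumptions 1 and 2 hold, with $\varsigma>0$. Consider codes with distinct codewords and a fixed $\Gamma$. Put $\mathcal C_{-1}=\{1,\dots,C\}$, and let $\mathcal C_j$ be the set of maximizers of $c\mapsto(\Gamma A_j(\Gamma))_c$ over $\mathcal C_{j-1}$. If $m=n^{\mu+o(1)}$ with*
$$\frac{2j}{2j+1}<\mu<\frac{2j+2}{2j+3},$$
*then the decoded class converges in law to $\arg\max_{c\in\mathcal C_j}\zeta_c$.*

**Remark 2.** If the kernel has a unique best class, the decision of [2] remains valid for all $\mu\in(0,1)$. If it ties, a longer code can break the tie only at the listed exponents. Lengthening the code between two of them leaves the limit unchanged. Section 5 shows that ties can cover an entire test set.

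### 4.3 A Long Code Is Not a Rescaled Label

A codeword has norm $\sqrt m$, so one might try to replace it by a scalar label of that size. This ignores the output directions orthogonal to the code. They start from random values, and training drives them to zero through the shared hidden layer.

**Proposition 1.** *Let $\phi(t)=1+t$, $\sigma=0$, $m=\lfloor n^{0.9}\rfloor$ and $\gamma=m/n$. Train on one unit input with codeword $z$. Then*
$$z\cdot f(0)/m=\tfrac13+\tfrac1{27}\gamma+o_P(\gamma).$$
*A network with a single output, trained on the label $\sqrt m$, satisfies instead*
$$f(0)/\sqrt m=\tfrac13-\tfrac1{54}\gamma+o_P(\gamma).$$

The coefficients in (1) do not depend on $m$, so the coefficient of $m/n$ for this codeword is $1/27$. This already shows that the range $o(n^{2/3})$ in Remark 1 cannot be enlarged.

## 5 Constructions

Fix $j\ge1$ and put $L=2j+1$. Take disjoint nonempty sets of items $I_0,\dots,I_L$. Each item $u$ has a sign $\chi_u=\pm1$, and the signs in each set sum to zero.

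A pair of items is presented as $(\mathbf 1_u+\mathbf 1_{u'})/\sqrt2$, where $\mathbf 1_u$ is a standard basis vector. Its class is $\chi_u\chi_{u'}$. The training set consists of the blocks $I_{l-1}\times I_l$ for $1\le l\le L$. The test set is $I_0\times I_L$.

**Assumption 4.** *For $k_0=1$ or $k_0=2$, we have $\phi^{(k_0)}(t)=\int\cos(\omega t)\,\nu(d\omega)$, where $\nu$ is a finite positive measure not concentrated at $0$.*

The Fourier transforms of $\operatorname{sech}^2t$, $e^{-t^2}$ and $(2-t^2)e^{-t^2/2}$ are positive. So the assumption holds for tanh, sigmoid and erf with $k_0=1$, and for softplus and GELU with $k_0=2$.

**Theorem 2** (Every critical length occurs). *Let Assumptions 1 and 4 hold, and fix $\sigma\ge0$ and the task above. There is $\kappa>0$ with the following property. For every sequence of two-word codes with $m\le n^{1-\delta}$ and Hamming distance $\Delta\ge1$, and for every test pair,*
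$$\Pr(\text{correct decision})=\Phi\Big(\kappa\,\frac{\Delta^{j+1/2}}{n^{j}}\Big)+o(1),$$
*where $\Phi$ is the standard normal distribution function.*

**Remark 3.** Every code with $m=o(n^{2j/(2j+1)})$ is at chance, including the one-hot code. Hadamard codes have $\Gamma=I$ and $\Delta=m/2$ at every length. Their accuracy tends to one when $n^{2j/(2j+1)}\ll m\le n^{1-\delta}$. Thus the correlation matrix and the normalized distance do not determine accuracy, with or without weight-errors.

## 6 Conclusion

In the setting studied here, the kernel description of ECOC scores holds for $m=o(n^{2/3})$ and, in general, no further. Longer codes reveal the corrections to the kernel one at a time, at the lengths $n^{2j/(2j+1)}$. Each of these lengths separates chance from perfect accuracy on some task.

## A Supplementary Material

### A.1 Proofs for Theoretical Results

We embed training in a family of flows indexed by a complex number $\xi$, with the true flow at $\xi=1$. We show that the family is holomorphic on a large disc. Cauchy's estimate then bounds both the size and the fluctuations of its Taylor coefficients, and Wick's formula gives their means.

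Put
$$\varepsilon=\sqrt{m/n},\qquad \rho=e^{-\sqrt{\log n}},\qquad R=\rho/\varepsilon,\qquad \lambda_0=\lambda_{\min}(K)/2 .$$
We write $a\lesssim b$ if $a\le(\log n)^{O(1)}b$. Every positive power of $\rho$ beats every such factor, while $R\ge n^{\delta/2-o(1)}$. An event is *overwhelming* if its probability is $1-n^{-\omega(1)}$. Dot products are bilinear and norms are Hermitian.

Fix a unit vector $e\in\mathbb R^m$ and real targets $\tau=(\tau_a)$ with $\|\tau\|=O(\varepsilon)$. For a code, $\tau_a=z_{c_a}/\sqrt n$.

#### A.1.1 A holomorphic family of flows

Write $\phi_{ia}=\phi(w_i\cdot x_a)$, $F_a=n^{-1}\sum_iV_i\phi_{ia}$ and $r=\tau-F$. Gradient flow is
$$\dot V_i=\sum_a\phi_{ia}r_a,\qquad \dot w_i=\sum_a\phi'_{ia}(V_i\cdot r_a)\,x_a.\tag{2}$$
It implies $\dot r=-\Theta(\theta)r$, where
$$(\Theta(\theta)r)_a=\frac1n\sum_{i,b}\Big[\phi_{ia}\phi_{ib}\,r_b+(x_a\cdot x_b)\phi'_{ia}\phi'_{ib}\,V_i(V_i\cdot r_b)\Big].$$
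For complex $|\xi|\le R$, keep (2) and the initial weights $\theta^0$, but let $r$ solve
$$\dot r=-Hr,\qquad H=K+\xi\big(\Theta(\theta^0)-K\big)+\Theta(\theta)-\Theta(\theta^0),\qquad r(0)=\xi\big(\tau-F(\theta^0)\big).\tag{3}$$
Here $K$ acts on the index $a$. At $\xi=1$ this is the true flow.

Call $(\theta^0,U,g)$ *regular* if, for all $i$,
$$\|V^0\|_{\rm op}\lesssim\sqrt n,\qquad\|V^0_i\|\lesssim\sqrt m,\qquad\|w^0_i\|+\|g_i\|+|e\cdot V^0_i|+|e\cdot U_i|\lesssim1,$$
$$\|F(\theta^0)\|+\|\Theta(\theta^0)-K\|_{\rm op}\lesssim\varepsilon .$$
With suitable fixed powers of $\log n$, regularity is overwhelming by standard Gaussian tail bounds. For the last bound, condition on the $w_i$ and apply Bernstein's inequality on a net of the sphere to $n^{-1}\sum_ic_i(V_iV_i^T-I)$, with bounded $c_i$. The remaining scalar averages deviate from their means by $\lesssim n^{-1/2}$.

Call a solution *admissible* while its data are regular and each neuron $(V_i,w_i)$ is within $\rho^{1/3}$ of its initial value. The preactivations then lie in half of the strip. There $\phi'$ and $\phi''$ are bounded, and $|\phi_{ia}|\lesssim1$. Moreover $\|V\|_{\rm op}\lesssim\sqrt n$ and $\|H-K\|_{\rm op}\lesssim R\varepsilon+\rho^{1/3}$. Hence
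$$\|r(t)\|\lesssim\rho e^{-\lambda_0t}.\tag{4}$$
The same holds for the system with one neuron deleted from all sums and the factor $1/n$ retained.

Define
$$\beta(t)=\|r\|+\max_{i,a}|V_i\cdot r_a|.$$
By (2), each neuron moves at speed $\lesssim\beta$.

**Lemma 1** (Stability). *Let $(\theta,r)$ and $(\bar\theta,\bar r)$ be admissible on $[0,T]$, and suppose that the first solution has $\int_0^T\beta\le\sqrt\rho$. Let $d_\theta$ be the Euclidean distance between the weights of their common neurons, and let $d_r=\sqrt n\|r-\bar r\|$. Then $d_\theta+d_r\lesssim E$ on $[0,T]$ in each of the following cases.*

*(a) Only the parameters $\xi,\bar\xi$ differ, and $E=\sqrt n|\xi-\bar\xi|$.*

*(b) The second system is the first with one neuron deleted, and $E=\rho$.*

*(c) Only the initial data differ, and $E=R\,d_\theta(0)$.*

*Proof.* In each case $d_\theta(0)+d_r(0)\lesssim E$. Subtracting the two copies of (2) gives $\dot d_\theta\lesssim\beta d_\theta+d_r$.

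For vectors $c,\bar c$ indexed by the neurons, with $\circ$ the entrywise product,
$$V(c\circ V^Tr_b)-\bar V(\bar c\circ\bar V^Tr_b)=(V-\bar V)(c\circ V^Tr_b)+\bar V\big((c-\bar c)\circ V^Tr_b\big)+\bar V\big(\bar c\circ(V-\bar V)^Tr_b\big).$$
Take $c_i=\phi'_{ia}\phi'_{ib}$, and define $\bar c$ likewise. Each term has norm $\lesssim\sqrt n\,\beta d_\theta$. The other part of $\Theta$ is bounded by Cauchy–Schwarz. So, with sums over common neurons,
$$\sqrt n\,\|(\Theta(\theta)-\Theta(\bar\theta))r\|\lesssim\beta d_\theta .\tag{5}$$

The rest of $\sqrt n(H-\bar H)r$ has norm $\lesssim\beta E$. In case (a) this is immediate. In case (b), one summand of $\Theta r$ has norm $\lesssim\sqrt m\,\beta/n$, and it is multiplied by $O(R)$. In case (c), apply (5) to the initial weights, using $|V_i^0\cdot r_a|\lesssim\beta$.

Since $\bar H=K+o(1)$, there is $1\le\Lambda\lesssim1$ such that
$$\dot d_\theta\le\Lambda(\beta d_\theta+d_r),\qquad \dot d_r\le-\lambda_0d_r+\Lambda\beta(d_\theta+E).$$
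Thus $\Psi=d_\theta+E+\Lambda d_r/\lambda_0$ satisfies $\dot\Psi\le(\Lambda+\Lambda^2/\lambda_0)\beta\Psi$. The integral of this rate is $o(1)$, so Gronwall's inequality finishes the proof. ∎

**Lemma 2** (Global existence). *There is an overwhelming event $\Omega$ on which, for all $|\xi|\le R$, the solution is admissible for all time and $\int_0^\infty\beta\lesssim\rho$.*

*Proof.* First fix $\xi$. For regular data, let $T$ be the largest time up to which the solution is admissible and $\int\beta\le\sqrt\rho$. Neurons move by $\lesssim\sqrt\rho$ before $T$. Hence $T<\infty$ forces $\int_0^T\beta=\sqrt\rho$.

Let $r^{(i)}$ be the residual of the system without neuron $i$. Set it to zero from the first time that one of its neurons has moved by $\rho^{1/3}$, or that (4) fails. It is independent of $V_i^0$ and always obeys (4). By Lemma 1(b), it is not switched off before $T$. Write
$$V_i\cdot r_a=(V_i-V_i^0)\cdot r_a+V_i^0\cdot(r_a-r_a^{(i)})+V_i^0\cdot r_a^{(i)} .$$

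Before $T$, the first term is $\lesssim\rho e^{-\lambda_0t}$. By Lemma 1(b) and (4), the second is $\lesssim\min(\varepsilon\rho,\sqrt m\,\rho e^{-\lambda_0t})$. Both bounds are uniform in $i$ and have integral $\lesssim\rho$.

The third term is conditionally Gaussian. For $p=(\log n)^2$, its $L^p$ norm is $\lesssim\rho e^{-\lambda_0t}$. Taking the maximum over $i,a$ costs a factor $(nN)^{1/p}=O(1)$. By the inequalities of Minkowski and Markov, the time integral of this maximum is $\lesssim\rho$ with overwhelming probability. Therefore $\int_0^T\beta\lesssim\rho$, and $T=\infty$.

Now take a union bound over an $n^{-2}$-net of the disc. By Lemma 1(a), the solution at any other parameter stays within $\lesssim n^{-3/2}$ of a solution on the net. It therefore remains admissible. By (4), its $\beta$ differs by $\lesssim\min(n^{-1},\sqrt m\,e^{-\lambda_0t})$, whose integral is $\lesssim\rho$. ∎

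On $\Omega$ the weights converge and $r\to0$. Define
$$S(\xi)=e\cdot\tilde f\big(x;\theta(\infty;\xi)\big)=\sum_{k\ge0}S_k\xi^k .$$
This is a bounded pointwise limit of holomorphic functions, so it is holomorphic for $|\xi|<R$. Admissibility gives $|S(\xi)|\lesssim\sqrt n$. By Lemma 1(c), $S(\xi)$ is Lipschitz in $(\theta^0,U,g)\in\Omega$ with constant $\lesssim R$. Cauchy's estimate now gives, uniformly in $k$,
$$|S_k|\lesssim\sqrt n\,R^{-k},\qquad \operatorname{Lip}_\Omega(S_k)\lesssim R^{1-k}.\tag{6}$$

#### A.1.2 The Taylor coefficients

Insert $r=\sum_{k\ge1}\xi^kr_k$ and $\theta=\theta^0+\sum_{k\ge1}\xi^k\theta_k$ into (2) and (3). Then $r_1=e^{-Kt}(\tau-F(\theta^0))$.

For $k\ge2$, the expression $\dot r_k+Kr_k$ is a polynomial in the lower coefficients. Likewise $\dot\theta_k$ is a polynomial in $r_1,\dots,r_k$ and $\theta_1,\dots,\theta_{k-1}$. Every term contains a residual factor, so by induction it decays exponentially in time. This recursion defines $S_k$ for all initial data and all $\tau$. It agrees with the previous definition on $\Omega$.

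The same induction shows that $S_k/\sqrt n$ is a finite linear combination of expressions
$$n^{-h}\sum_{i_1,\dots,i_h=1}^n\ \prod_{b=1}^h\pi_b(w^0_{i_b},g_{i_b})\ \times\ \big(\text{a product of inner products among }e,\ \tau_a,\ V^0_{i_b},\ U_{i_b}\big).\tag{7}$$
The vector $e$ occurs exactly once. Each $\pi_b$ is a product of values of $\phi$ and its derivatives. The coefficients are convergent time integrals that do not depend on $m,n,e$ or $\tau$. In particular, $\mathbb ES_k^2\le n^{O(1)}$ for each fixed $k$.

**Lemma 3** (Means). *For each $k$ there is a finite expansion, valid for all $m,n,e,\tau$,*
$$\mathbb ES_k=\sqrt n\sum_{l,p,q\ge0}Q_{klpq}(e,\tau)\,m^qn^{-p}.\tag{8}$$
*Here $Q_{klpq}$ is linear in the numbers $e\cdot\tau_a$, is a homogeneous polynomial of degree $l$ in the numbers $\tau_a\cdot\tau_b$, and does not depend on $m,n$. It vanishes unless $q\le p$. When $q=p$, it also vanishes unless $l+p\ge(k-1)/2$.*

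*Proof.* Group the indices in (7) by their pattern of coincidences. The number of tuples with a given pattern is a polynomial in $n$ of degree at most $h$.

Apply Wick's formula to the $V^0_i$ and $U_i$. Closed loops give powers of $m$, and open paths give inner products among $e$ and the $\tau_a$. This proves (8).

It remains to restrict the exponents. Every configuration $(e,\tau)$ can be realized in $\mathbb R^{N+1}$. Choose a generic $(e,T)$ there. Then every $Q_{klpq}$ that is not identically zero is nonzero at $(e,T)$. Moreover, terms with the same $(l+q,l+p)$ do not cancel, since they have different degrees in $T$.

Take an irrational $\mu\in(0,1)$, put $m=\lfloor n^\mu\rfloor$, and let $\tau=\varepsilon T$. By (6) and the second moment bound, $|\mathbb ES_k|\le\sqrt n\,\varepsilon^kn^{o(1)}$. Therefore
$$\Big|\sum Q_{klpq}(e,T)\,m^{l+q}n^{-(l+p)}\Big|\le n^{(\mu-1)(k-1)/2+o(1)}.$$
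Distinct pairs $(l+q,l+p)$ give distinct powers of $n$. So each nonzero term satisfies
$$\mu(l+q)-(l+p)\le(\mu-1)(k-1)/2 .$$
Letting $\mu\uparrow1$ gives $q\le p$. For $q=p$, dividing by $\mu-1$ gives the last claim. ∎

Put
$$f^\circ=\tilde f(x;\theta^0)-\sum_a\alpha_af(x_a;\theta^0).$$
Given the $w_i^0$ and $g_i$, this vector has law $\mathcal N(0,\varsigma_n^2I_m)$. By the law of large numbers, $\varsigma_n\to\varsigma$ in probability.

**Lemma 4** (Fluctuations). *For every fixed $M\ge2/\delta$, the trained network satisfies*
$$e\cdot\tilde f(x)=e\cdot f^\circ+\sum_{k=1}^M\mathbb ES_k+o_P(1),\qquad \mathbb ES_1=\sqrt n\sum_a\alpha_a\,e\cdot\tau_a .$$

*Proof.* On $\Omega$ the left side is $S(1)$. By (6), the terms with $k>M$ sum to $o(1)$.

The sum $\sum_{k=2}^MS_k$ is $o(1)$-Lipschitz on $\Omega$. Extend it to the whole Gaussian space with the same Lipschitz constant and the same supremum. The extension has variance $o(1)$ by the Gaussian Poincaré inequality. Its mean differs from that of the original sum by $o(1)$, because $\Omega$ is overwhelming and second moments are polynomially bounded.

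Next, $S_0=e\cdot\tilde f(x;\theta^0)$. Put $u=K^{-1}(\tau-F(\theta^0))$, and write $\tilde\phi_i,\tilde\phi'_i$ for the values of $\phi,\phi'$ at $(w_i^0+\sigma g_i)\cdot x$. The recursion gives
$$S_1=\sqrt n\sum_b\Big(k_be+\frac1n\sum_iB_{ib}\Big)\cdot u_b,$$
where, with all weights at their initial values,
$$B_{ib}=(\tilde\phi_i\phi_{ib}-k_b)\,e+(x\cdot x_b)\,\tilde\phi_i'\phi'_{ib}\,\big(e\cdot(V_i+\sigma U_i)\big)V_i .$$
The terms with $k_be$, together with $S_0$, give $e\cdot f^\circ+\sqrt n\sum_a\alpha_ae\cdot\tau_a$.

It remains to bound the terms with $B_{ib}$. The pairs $(B_{ib},B'_{ia})$, where $B'_{ia}=V_i\phi_{ia}$, are centered and independent over $i$. Their covariances have bounded operator norm, and their norms have fourth moments $O(m^2)$. Hence $n^{-1/2}\sum_iB_{ib}\cdot\tau_a$ is centered with $L^2$ norm $O(\varepsilon)$.

Now consider $n^{-3/2}\sum_{i,i'}B_{ib}\cdot B'_{i'a}$. Its off-diagonal part is centered with $L^2$ norm $O(\varepsilon)$. Its diagonal terms are odd in $(V_i,U_i)$, so the diagonal part is centered with $L^2$ norm $O(m/n)$. ∎

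#### A.1.3 Proofs of Theorem 1 and Corollary 1

Convergence of training follows from Lemma 2. Apply Lemma 4 with $M=2J+1$ and $e=z_c/\sqrt m$, for each class $c$. Then
$$e\cdot\tau_a=\varepsilon\,\Gamma_{cc_a},\qquad \tau_a\cdot\tau_b=\varepsilon^2\,\Gamma_{c_ac_b}.$$

The terms of (8) with $q<p$ contribute $O(\sqrt m/n)$. A term with $q=p$ equals $\sqrt m\,(m/n)^{l+p}$ times the $c$-th entry of $\Gamma$ applied to a polynomial vector in $\Gamma$.

Collect the terms with $l+p=j$ to define $A_j$. By Lemma 3 they come only from $k\le2j+1$, so $A_j$ does not depend on $J\ge j$. Lemma 4 gives $A_0=Y\alpha$. Terms with $j>J$ are $O(n^{1/2-\delta(J+1)})=o(1)$.

Finally, $Z^Tf^\circ/\sqrt m$ is conditionally $\mathcal N(0,\varsigma_n^2\Gamma)$, so it is within $o_P(1)$ of a $\mathcal N(0,\varsigma^2\Gamma)$ vector. This proves (1).

In the setting of Corollary 1, $\sqrt m\,(m/n)^i$ diverges for $i\le j$ and tends to zero for $i>j$. Each of these scales dominates the next. So a class outside $\mathcal C_j$ wins with vanishing probability. Within $\mathcal C_j$, the deterministic parts of the scores agree up to $o(1)$. The entries of $\zeta$ are almost surely distinct, which gives the claim. ∎

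#### A.1.4 Proof of Proposition 1

We treat both networks together. Let the output dimension be $m'\in\{1,m\}$, put $\gamma'=m'/n$, and write the target as $\tau=\varepsilon e$. Note that $n^{-1/2}=O(\varepsilon^{10})$. All error terms below hold in probability.

Rescale $V$ by $n^{-1/2}$. Put $h=n^{-1/2}(1+w_i\cdot x_1)_i$ and $p=n^{-1/2}(1,\dots,1)$. Then $f(0)=\sqrt n\,Vp$, and
$$r=\tau-Vh,\qquad \dot V=rh^T,\qquad \dot h=V^Tr,\qquad \dot r=-(\|h\|^2+VV^T)r .$$
The initial quantities
$$E=V_0V_0^T-I,\qquad b=V_0h_0,\qquad b'=V_0p,\qquad r_0=\tau-b$$
all have norm $O(\varepsilon)$. Up to $O(n^{-1/2})$, Gaussian moments and rotation invariance give
$$\|h_0\|^2=2,\qquad h_0\cdot p=1,\qquad\|b\|^2=2\gamma',\qquad b\cdot b'=\gamma',\qquad e\cdot E^2e=\gamma',$$
$$e\cdot b=e\cdot b'=e\cdot Ee=e\cdot Eb=e\cdot E^2b=0 .$$

While the matrix $\|h\|^2+VV^T$ is within $1$ of $3I$, the residual decays at rate at least $2$ and the weights move by $O(\varepsilon)$. So this matrix stays $3I+O(\varepsilon)$ for all time, and $r=e^{-3t}r_0+O(\varepsilon^2e^{-t})$.

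Put $u=(1-e^{-3t})/3$. Up to $O(\varepsilon^2)$, we have $Vh=b+3ur_0$ and $Vp=b'+ur_0$. Integrating once more gives, up to $O(\varepsilon^3)$,
$$h\cdot p=1+u\,r_0\cdot b'+\tfrac12u^2\|r_0\|^2,\qquad \|h\|^2+VV^T=3I+E+E_1(u),$$
where
$$E_1(u)=\big(2u\,r_0\cdot b+3u^2\|r_0\|^2\big)I+u(r_0b^T+br_0^T)+3u^2r_0r_0^T .$$

Integrating the equation for $r$ yields
$$\int_0^\infty r\,dt=(3I+E)^{-1}\Big(r_0-\int_0^{1/3}E_1r_0\,du\Big)+O(\varepsilon^4).$$
Up to negligible terms, $e\cdot E_1r_0=\varepsilon[-6\gamma'u+6(\gamma+2\gamma')u^2]$. So, up to $O(\varepsilon^4)$,
$$e\cdot\!\int_0^\infty r\,dt=\varepsilon\Big(\frac13+\frac{8\gamma'}{81}-\frac{2\gamma}{81}\Big),\qquad e\cdot\!\int_0^\infty(h\cdot p-1)\,r\,dt=\varepsilon\Big(-\frac{7\gamma'}{162}+\frac{\gamma}{162}\Big).$$

Since $V(\infty)p=b'+\int_0^\infty(h\cdot p)r\,dt$, we obtain
$$e\cdot f(0)/\sqrt m=\tfrac13+\tfrac1{18}\gamma'-\tfrac1{54}\gamma+O(\varepsilon^3).$$
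Taking $\gamma'=\gamma$ and $\gamma'=1/n$ gives the two claims. ∎

#### A.1.5 Proof of Theorem 2

**Step 1: the kernel.** Let $h_p$ be the orthonormal Hermite polynomials. Then
$$\phi\Big(\frac{w_u+w_{u'}}{\sqrt2}\Big)=\sum_{p,q\ge0}M_{pq}h_p(w_u)h_q(w_{u'}),\qquad M_{pq}=\frac{2^{-(p+q)/2}}{\sqrt{p!\,q!}}\;\mathbb E\,\phi^{(p+q)}(\mathcal N(0,1)).$$
The coefficients decay faster than any power, since all derivatives of $\phi$ are bounded on $\mathbb R$. Define $M^\sigma_{pq}$ in the same way for $\phi_\sigma(t)=\mathbb E\,\phi(t+\sigma\mathcal N(0,1))$.

Assumption 4 gives, for $k\ge k_0$,
$$\mathbb E\,\phi_\sigma^{(k)}(\mathcal N(0,1))=\operatorname{Re}\int(\mathrm i\omega)^{k-k_0}e^{-(1+\sigma^2)\omega^2/2}\,\nu(d\omega).$$
So for $p,q\ge1$, both $M_{pq}$ and $M^\sigma_{pq}$ vanish when $p+q-k_0$ is odd. Otherwise they are nonzero, with sign $(-1)^{(p+q-k_0)/2}$.

For a scalar Gaussian $v$, put $\psi_a=v\,\phi(w\cdot x_a)$. Then $K_{ab}=\mathbb E\,\nabla\psi_a\cdot\nabla\psi_b$, with gradients in $(v,w)$. Hermite products are orthogonal for this form.

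Split $\psi_a$ into its part with $p,q\ge1$ and a remainder. The first parts are orthogonal to each other and to all remainders. Hence $K$ is $\lambda I$ plus the Gram matrix of the remainders, where
$$\lambda=\sum_{p,q\ge1}(1+p+q)M_{pq}^2>0 .$$
This verifies Assumption 2.

Let $y_l(a)$ be the label of $a$ if $a$ lies in block $l$, and $0$ otherwise. The signs are balanced, so the remainders cancel in $P_l=\sum_ay_l(a)\psi_a$. Therefore $Ky_l=\lambda y_l$, and
$$P_l=v\sum_{p,q\ge1}M_{pq}H_{l-1,p}H_{l,q},\qquad H_{l,p}=\sum_{u\in I_l}\chi_uh_p(w_u).\tag{9}$$

Fix a test pair $(u,u')$ with input $x$. The function $\phi(\tilde w\cdot x)$ has a nonzero component $h_p(w_u)h_q(w_{u'})$ with $p,q\ge1$. This component is orthogonal to all training features, so $\varsigma>0$. By symmetry, $\varsigma$ is the same for all test pairs.

**Step 2: symmetry.** Let $z_\pm$ be the two codewords and put $e=(z_+-z_-)/(2\sqrt\Delta)$. The decision is the sign of $e\cdot\tilde f(x)$. Consider the targets
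$$\tau_a=\tau_\perp+\sum_{l=1}^L\eta_l\,y_l(a)\,e,\qquad\tau_\perp\perp e .$$
The code corresponds to $\eta_l=\sqrt{\Delta/n}$ and $\|\tau_\perp\|^2=(m-\Delta)/n$.

By (8), $\mathbb ES_k$ is a polynomial in $\eta$ and $\|\tau_\perp\|^2$, and it is odd under $\eta\mapsto-\eta$.

For $0<l<L$, take a permutation of $I_l$ that reverses all signs. It preserves the set of training inputs, the test input and the Gaussian law of the weights. It negates exactly $y_l$ and $y_{l+1}$. So $\mathbb ES_k$ is invariant under negating $\eta_l$ and $\eta_{l+1}$, and hence under negating any even number of the $\eta_l$.

As $L$ is odd, $\mathbb ES_k$ is odd in each $\eta_l$ separately. It is therefore divisible by $\eta_1\cdots\eta_L$. All terms of (8) have $q\le p$, so Lemma 4 gives
$$e\cdot\tilde f(x)=e\cdot f^\circ+\sqrt n\,(\Delta/n)^{L/2}\big(\kappa_x+O(\varepsilon)\big)+o_P(1).\tag{10}$$
Here $\kappa_x$ is the coefficient of $\eta_1\cdots\eta_L\,m^0n^0$ in $\sum_{k\le M}\mathbb ES_k/\sqrt n$, and we take $M\ge L$.

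**Step 3: the coefficient.** We can compute $\kappa_x$ by setting $m=1$ and $\tau_\perp=0$ in (8), and letting $n\to\infty$.

Only tuples of distinct indices survive in (7), so each average over neurons becomes an expectation. In particular, $F(\theta^0)$ becomes $0$ and $\Theta(\theta^0)$ becomes $K$. The recursion becomes that of the formal power series solution of
$$\frac{d}{dt}(v,w)=\sum_ar_a\nabla\psi_a,\qquad r_a=\xi\tau_a-\mathbb E\,\psi_a(v(t),w(t)),$$
for one Gaussian neuron. The test output is the expectation of $\bar\psi=v\,\phi_\sigma(w\cdot x)$ at $t=\infty$. We absorb $\xi$ into $\eta$ and work modulo $\eta_1^2,\dots,\eta_L^2$.

We claim that $r=e^{-\lambda t}\tau$. Put $\mathcal D_l=\nabla P_l\cdot\nabla$ and $\mathcal D=\sum_l\eta_l\mathcal D_l$. With the claimed residual, any smooth function $\psi$ of the neuron evolves to
$$\sum_{k\ge0}\frac1{k!}\Big(\frac{1-e^{-\lambda t}}{\lambda}\Big)^k\mathcal D^k\psi .$$
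We have $\mathbb E\psi_a=0$ and $\mathbb E\,\mathcal D\psi_a=(K\tau)_a=\lambda\tau_a$.

Now apply to $\psi_a$ a product of at least two distinct operators $\mathcal D_l$, with smallest index $l_-$ and largest index $l_+$. The sets $I_{l_--1}$ and $I_{l_+}$ are not adjacent, so $x_a$ avoids one of them. A sign-reversing permutation of that set fixes $\psi_a$ and negates exactly one of the operators. So the expectation is zero.

Thus $\mathbb E\psi_a$ evolves to $(1-e^{-\lambda t})\tau_a$. The recursion has a unique solution, so the claim follows. Consequently
$$\kappa_x=\frac1{L!\,\lambda^L}\sum_{\pi\in\mathfrak S_L}\mathbb E\,\mathcal D_{\pi(1)}\cdots\mathcal D_{\pi(L)}\bar\psi .\tag{11}$$

**Step 4: the sign.** Expand (11) by the product rule. Each operator adds one factor $P_l$ and contracts its gradient with that of one earlier factor. The contractions therefore form a tree on $\bar\psi,P_1,\dots,P_L$. Split each contraction into its $v$-part and its $w$-part.

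The variable $v$ contributes either zero or a positive Gaussian moment.

The weights of each set $I_l$ occur in exactly two factors, which are neighbors in the cycle $\bar\psi,P_1,\dots,P_L$. A tree has no repeated edge, so these weights are contracted at most once. By (9), the expectation factors over the sets. For $q\ge1$,
$$\mathbb E\,H_{l,p}H_{l,q}=|I_l|\,\delta_{pq},\qquad \mathbb E\,h_p(w_u)H_{0,q}=\chi_u\,\delta_{pq},$$
and likewise for $u'\in I_L$. A contraction multiplies these values by $p$. It follows that
$$\kappa_x=\chi_u\chi_{u'}\sum_{p_0,\dots,p_L\ge1}W(p)\,M^\sigma_{p_0p_L}\prod_{l=1}^LM_{p_{l-1}p_l}.$$
Here $W$ is a polynomial with nonnegative coefficients that does not depend on the test pair. It is nonzero, because the path $\bar\psi,P_1,\dots,P_L$ with only $w$-contractions contributes.

By Step 1, a nonzero product in this sum has sign $(-1)^\iota$, where
$$\iota=\sum_{l=0}^Lp_l-\frac{k_0(L+1)}2=\sum_{l\text{ odd}}(p_{l-1}+p_l-k_0).$$
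Each summand on the right is even, so the product is positive. Nonzero products exist: take $p=(1,2,1,2,\dots)$ if $k_0=1$, and $p=(1,\dots,1)$ if $k_0=2$.

Hence $\kappa_x=\chi_u\chi_{u'}\kappa_0$ for a constant $\kappa_0>0$. In (10), $e\cdot f^\circ$ converges in law to $\mathcal N(0,\varsigma^2)$, and $\sqrt n(\Delta/n)^{L/2}=\Delta^{j+1/2}/n^j$. The theorem follows with $\kappa=\kappa_0/\varsigma$. ∎

### A.2 Limitation

The proofs do not cover ReLU, trained biases, several hidden layers, discrete steps or growing data sets. They also stop short of $m\asymp n$. The coefficients $A_j$ are given by a recursion, and we evaluate them only in the examples. The results are asymptotic, so they do not by themselves account for the accuracy differences measured in [2].
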